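# A Karhunen–Loève Dichotomy for Time-Varying Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karhunen–Loève expansion turns the eigenvalues of an auto-covariance operator into a guarantee: $K$ components reproduce a random function up to the sum of the remaining eigenvalues. Dubey and Müller introduced a metric auto-covariance operator for random curves in a metric space $(\Omega,d)$, and asked whether such curves have useful representations beyond those obtained by transformation to a linear space. We study what the operator guarantees when $\Omega$ is compact. If $d^2$ is of negative type, $2K$ values of the curve reproduce it up to a constant multiple of the eigenvalue tail. In any compact space, exponentially many values reproduce it up to twice the tail plus a prescribed tolerance. Our main result is that exponential growth is unavoidable in *every* space where $d^2$ is not of negative type. There are then processes with a nonnegative definite metric auto-covariance of rank at most $K$ for which $\exp(K^b)$ values, or as many bits of any kind, leave an error of at least $K^{-a}$. Here $a,b>0$ depend only on $\Omega$. More generally, among covariances defined by a continuous kernel, a Karhunen–Loève inequality can hold only for those that come from a transformation to Hilbert space. For stationary processes, smoothness of the metric auto-covariance does yield polynomial rates. In multivariate Wasserstein space these stop at the exponent four, whereas on Riemannian manifolds every exponent is attained under a moment condition on the increments.

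KEY WORDS: Alexandrov Curvature, Functional Data Analysis, Metric Covariance, Negative Type, Object Data, Principal Component Analysis, Wasserstein Space.

## 1. Introduction

Samples of time-varying distributions, covariance matrices, shapes and trees call for dimension reduction. For real valued curves the standard tool is functional principal component analysis (FPCA). It rests on the Karhunen–Loève expansion, by which the mean squared error after $K$ components is the sum of the eigenvalues beyond the $K$th. This identity gives the fraction of variance explained its meaning. It also allows one to learn from pairs of time points how many summaries an entire trajectory requires.

Dubey and Müller (2020) extended FPCA to curves in a metric space $(\Omega,d)$ by means of *metric covariance*, which uses distances only. Their auto-covariance operator is nonnegative definite when $d^2$ is of negative type, and they interpret its eigenvalues as explained variance. They note that expansions of the trajectories are known in special cases where the objects can be transformed to a linear space, and they pose the existence of more general representations as an open problem.

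The available representations use such special structure. They cover univariate densities (Petersen and Müller, 2016), distribution-valued processes (Zhou and Müller, 2023) and manifold-valued curves mapped to tangent spaces (Dai and Müller, 2018; Lin and Yao, 2019), for which minimax estimation rates are now known (Chang and Hu, 2026). The closest work that uses only distances is the Fréchet kriging of Okano, Kurisu and Müller (2026). Their bound on the prediction risk assumes negative type, while for general spaces they obtain consistency.

By Schoenberg (1938), $d^2$ is of negative type exactly when $\Omega$ is isometric to a subset of a Hilbert space. This excludes spheres, tree spaces and multivariate Wasserstein spaces. It is well understood that distance-based kernels can be indefinite in such spaces (Feragen, Lauze and Hauberg, 2015; Kroshnin, Ma and Stepanov, 2025). Indefiniteness does not settle the representation problem, however. One may hope that FPCA remains valid whenever the negative eigenvalues are small or absent, perhaps with a few more components.

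We show that this hope fails in every compact space where $d^2$ is not of negative type. Negative contributions to the auto-covariance can cancel positive ones exactly. What remains can be nonnegative definite and of low rank, although the trajectories contain exponentially many independent random objects. A single non-Euclidean finite configuration in $\Omega$ suffices, however slight its departure from flatness.

The paper has three aims. The first is to relate the spectrum to the size of a representation. We give a representation that is valid in every compact metric space (Theorem 1), and show that its exponential size cannot be avoided outside the Hilbertian case (Theorem 2). The second is to decide whether another covariance could do better. Among covariances defined by a continuous kernel, only the transformation method yields a Karhunen–Loève inequality (Theorem 3). This answers the question of Dubey and Müller for representations whose error is controlled by the eigenvalues of such a covariance. The third is to find what regularity in time can restore. For Wasserstein, Procrustes and tree spaces, rapidly decaying eigenvalues need not improve the exponent given by Hölder continuity alone (Theorem 4). Smoothness of a stationary auto-covariance does improve it, up to a limit that we determine for Wasserstein spaces and spheres (Theorems 5 and 6).

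Section 2 introduces the setting. Sections 3 and 4 contain the results, and Section 5 a discussion. All proofs are in Section S1 of the Supplement.

## 2. Covariances and Representation Errors

### 2.1. Covariances for random objects

Throughout, $(\Omega,d)$ is a compact metric space of diameter $D>0$. A process $X=\{X(t)\}_{t\in[0,1]}$ is a jointly measurable random $\Omega$-valued function.

Let $\kappa$ be a continuous symmetric function on $\Omega\times\Omega$ such that
$$\rho_\kappa(x,y)=\kappa(x,x)+\kappa(y,y)-2\kappa(x,y)\ge0 .$$
The *covariance* defined by $\kappa$ is
$$\mathrm{Cov}_\kappa(U,V)=E\kappa(U,V)-E\kappa(U,V'),$$
where $V'$ has the law of $V$ and is independent of $U$. Since $\mathrm{Cov}_\kappa(U,U)=\frac12E\rho_\kappa(U,U')$, the condition on $\kappa$ says only that variances are nonnegative. Metric covariance is the case $\kappa=-d^2/2$, for which $\rho_\kappa=d^2$.

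A function $\rho$ is of *negative type* if $\sum_{i,j}\nu_i\nu_j\rho(x_i,x_j)\le0$ for all finite families with $\sum_i\nu_i=0$. By Schoenberg's theorem, $\rho_\kappa$ is of negative type if and only if $\rho_\kappa(x,y)=\|f(x)-f(y)\|^2$ for a map $f$ into a Hilbert space $\mathcal H$. In that case $\kappa(x,y)-\langle f(x),f(y)\rangle$ has the form $u(x)+u(y)$, so that
$$\mathrm{Cov}_\kappa(U,V)=E\langle f(U)-Ef(U),\,f(V)-Ef(V)\rangle. \tag{1}$$
This is the covariance used by the transformation method.

The auto-covariance $C(s,t)=\mathrm{Cov}_\kappa(X(s),X(t))$ is the kernel of a symmetric Hilbert–Schmidt operator on $L^2([0,1])$. We order its eigenvalues $\lambda_j$ by decreasing absolute value, write $\phi_j$ for orthonormal eigenfunctions, and set
$$\tau_K=\sum_{j>K}|\lambda_j| .$$

### 2.2. Representing a trajectory by finitely many objects

For a summary $Z$ of the trajectory and a measurable $\Omega$-valued reconstruction map $\Psi$, consider the error
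$$E\int_0^1d^2\{X(t),\Psi(Z,t)\}\,dt. \tag{2}$$
The map $\Psi$ may depend on the entire law of $X$. We use two kinds of summaries.

- Let $e_N$ be the infimum of (2) over all $\Psi$ and all summaries $Z=(X(t_1),\dots,X(t_N))$ consisting of $N$ *snapshots* at nonrandom times.
- Let $q_N$ be the infimum over all $\Psi$ and all $Z$ that take at most $2^N$ values.

Our upper bounds are for $e_N$. Our lower bounds are for $r_N=\min(e_N,q_N)$. They therefore also cover object functional principal components, Fréchet scores, tangent space scores and any other summaries, once these are recorded with $N$ bits in total. Some limit on precision is needed, since one real number can encode a whole trajectory.

In the Hilbertian case snapshots achieve the Karhunen–Loève error up to constants. The next statement follows from volume sampling (Deshpande et al., 2006; Guruswami and Sinop, 2012; Belhadji, Bardenet and Chainais, 2020) and serves as a benchmark.

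**Proposition 1.** *If (1) holds with $d^2(x,y)\le A\|f(x)-f(y)\|^2$ for all $x,y$, then $e_{2K}\le8A\tau_K$ for every process and every $K\ge1$.*

### 2.3. Examples

A geodesic space in which $d^2$ is of negative type is isometric to a convex subset of a Hilbert space. Its geodesics are thus unique and do not branch. Hence $d^2$ is not of negative type in the following spaces.

1. The space $\mathcal W_p$ of distributions on the closed unit ball of $\mathbb R^p$, $p\ge2$, with the 2-Wasserstein metric. For orthonormal vectors $v_1,v_2$, the uniform laws on $\{\pm v_1\}$ and $\{\pm v_2\}$ have more than one midpoint.
2. The $p\times p$ covariance matrices of trace at most one, $p\ge2$, with the Procrustes (Bures–Wasserstein) metric. Here $v_1v_1^T$ and $v_2v_2^T$ have more than one midpoint.
3. The unit ball about the star tree in the space of phylogenetic trees with a fixed number, at least four, of leaves (Billera, Holmes and Vogtmann, 2001). Here geodesics branch.
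4. Spheres with the geodesic distance.

The first three are *truncated cones*. By this we mean that there are a point $o$ and scalings $x\mapsto rx\in\Omega$ for $0\le r\le1$, with $1x=x$, such that, writing $|x|=d(o,x)$,
$$d^2(rx,r'y)=r^2|x|^2+r'^2|y|^2-rr'\{|x|^2+|y|^2-d^2(x,y)\}. \tag{3}$$

## 3. Karhunen–Loève Inequalities

### 3.1. A representation in every compact metric space

Write $F_t(\omega)=Ed^2(\omega,X(t))$. Let $J(\delta)$ be the least number of measurable sets that partition $[0,1]$ so that $\sup_\omega|F_s(\omega)-F_t(\omega)|\le\delta$ whenever $s$ and $t$ lie in the same set. By the Arzelà–Ascoli theorem, $J(\delta)$ is bounded in terms of $\Omega$ and $\delta$. It equals one if the law of $X(t)$ does not depend on $t$.

**Theorem 1.** *Consider metric covariance, and assume $\Lambda=\sum_j|\lambda_j|<\infty$. For all $K\ge1$ and $\delta>0$,*
$$e_N\le2\sum_{j>K}\max(\lambda_j,0)+3\delta\qquad\text{whenever}\quad N\ge J(\delta)\Big(1+\frac{4D\sqrt\Lambda}{\delta}\Big)^K.$$

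The representation groups the time points by the values of $\phi_1,\dots,\phi_K$ and keeps one snapshot per group. It requires no geometric assumption, but $K$ now appears in the exponent.

### 3.2. The exponential cannot be avoided

Call a process *$K$-simple with marginal $\pi$* if its paths are step functions, $X(t)$ has law $\pi$ for every $t$, and its auto-covariance is nonnegative definite of rank at most $K$. FPCA of such a process finds no negative eigenvalues and attributes all variance to $K$ components. The following is our main result.

**Theorem 2.** *Suppose that $\rho_\kappa$ is not of negative type. There are constants $a,b,c>0$ and a finitely supported law $\pi$ with the following properties.*

*(a) For all large $K$ there is a $K$-simple process with marginal $\pi$ such that $r_N\ge K^{-a}$ for all $N\le\exp(K^b)$.*

*(b) For every $p>0$ there is $\delta_p>0$ such that, for all large $K$, some $K$-simple process with marginal $\pi$ has $r_N\ge\delta_p$ for all $N\le K^p$.*

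*(c) For metric covariance, the range in (a) can be taken to be $N\le c\,2^K$ if some four points satisfy*
$$d^2(x_1,x_3)+d^2(x_2,x_4)>d^2(x_1,x_2)+d^2(x_2,x_3)+d^2(x_3,x_4)+d^2(x_4,x_1). \tag{4}$$

A geodesic space contains points satisfying (4) unless it is a CAT(0) space (Berg and Nikolaev, 2008). Part (c) therefore applies to Examples 1, 2 and 4. In these spaces, consider the worst-case number of snapshots needed to bring the error of a $K$-simple process below $K^{-a}$. By Theorems 1 and 2 it lies between $c\,2^K$ and $\exp\{O(K\log K)\}$. Under negative type, $2K$ snapshots give error zero.

The proof starts with independent objects on the vertices of a discrete cube, which serves as the time domain. From one non-Euclidean configuration we build a process whose auto-covariance is negative on a prescribed Walsh function and is otherwise carried by Walsh functions of proportionally lower degree. Mixing in such processes moves the entire spectrum to bounded degree. Only logarithmically many rounds are needed, so the independent objects retain a polynomially small probability.

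**Corollary 1.** *Consider metric covariance and processes whose marginal law does not depend on $t$ and for which $\tau_K=O(K^{-\alpha})$, where $\alpha>0$.*

*(a) If $d^2$ is of negative type, then $e_N=O(N^{-\alpha})$.*

*(b) In every case, $e_N=O\{(\log\log N/\log N)^\alpha\}$.*

*(c) If $d^2$ is not of negative type, one such process has a nonnegative definite auto-covariance and $r_N\ge(\log N)^{-a(1+\alpha)}$ for all large $N$. The constant $a$ depends only on $\Omega$.*

### 3.3. Characterization of the transformation method

One might try to repair metric covariance by changing the kernel. The next result lists all kernels for which this succeeds.

**Theorem 3.** *For a covariance as in Section 2.1, the following are equivalent.*

*(a) It has the form (1), with $d^2(x,y)\le A\|f(x)-f(y)\|^2$ for some $A$ and all $x,y$.*

*(b) There is $A'$ such that $e_{2K}\le A'\tau_K$ for all processes and all $K\ge1$.*

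*(c) There are $A''$ and integers $N(K)\ge1$, with $\log N(K)=o(K^b)$ for every $b>0$, such that $r_{N(K)}\le A''\tau_K$ for all $K\ge1$ and all processes with nonnegative definite auto-covariance of finite rank.*

We then say that the covariance satisfies a *Karhunen–Loève inequality*. An inequality with polynomially or quasi-polynomially many components thus improves automatically to one with $2K$ snapshots.

**Corollary 2.** *Metric covariance satisfies a Karhunen–Loève inequality if and only if $d^2$ is of negative type. If $\Omega$ is geodesic, negative type is necessary even for $r_{N(K)}\le A''\tau_K$ to hold for all $K$ and all processes with Lipschitz paths, where $N(K)$ is as in Theorem 3(c).*

A tail bound is informative only if the eigenvalues are on the scale of the data. It is therefore natural to require, for some constant $A_0$ and all $U$, that
$$\mathrm{Cov}_\kappa(U,U)\le A_0\,Ed^2(U,U'). \tag{5}$$

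**Corollary 3.** *A covariance satisfying both (5) and a Karhunen–Loève inequality exists if and only if $\Omega$ has a bi-Lipschitz embedding into a Hilbert space. In particular, none exists on $\mathcal W_p$ for $p\ge3$.*

The last assertion uses the non-embeddability result of Andoni, Naor and Neiman (2018).

### 3.4. Hölder continuous trajectories

The asymptotic theory of Dubey and Müller (2020) assumes that $d(X(s),X(t))\le G|s-t|^\gamma$ with $EG^2<\infty$. Equally spaced snapshots then give $e_N=O(N^{-2\gamma})$, without any use of the auto-covariance. In Examples 1–3, even a very rapidly decaying spectrum need not improve this exponent.

**Theorem 4.** *Let $\Omega$ be a truncated cone in which $d^2$ is not of negative type, and let $0<\gamma\le1$. There are $a,b>0$ and a process with $d(X(s),X(t))\le2D|s-t|^\gamma$ whose metric auto-covariance is nonnegative definite and for which, for all large $K$ and $N$,*
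$$\tau_K\le\exp(-K^b),\qquad r_N\ge N^{-2\gamma}(\log N)^{-a}.$$

## 4. Smooth Auto-Covariance Functions

For real valued processes, smoothness of the auto-covariance gives a second route to accurate representations (Stein, 1999; Ritter, 2000). We now examine this route for metric covariance, using the following assumptions.

- (A1) $X$ is the restriction to $[0,1]$ of a strictly stationary process on $\mathbb R$. We write $C(s,t)=R(s-t)$.
- (A2) For some $\beta>0$ and an even polynomial $P$, one has $R(u)=P(u)+O(|u|^\beta)$ as $u\to0$.
- (A3) For some $\gamma>0$ and every $q\ge1$, one has $Ed^q(X(0),X(h))=O(h^{q\gamma})$ as $h\downarrow0$.

Assumption (A2) holds if $R$ has Hölder smoothness $\beta$. Assumption (A3) holds if the paths are Hölder continuous with a constant that has finite moments of all orders. In Euclidean space, (A1) and (A2) imply $e_N=O(N^{-\beta})$.

A geodesic space has *nonpositive curvature* if
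$$d^2(z,x_\theta)\le(1-\theta)d^2(z,x_0)+\theta d^2(z,x_1)-\theta(1-\theta)d^2(x_0,x_1) \tag{6}$$
for every $z$ and every constant speed minimizing geodesic $(x_\theta)_{0\le\theta\le1}$. It has *nonnegative curvature* if the reverse inequality always holds. Example 3 is of the first kind, and Examples 1, 2 and 4 are of the second.

**Theorem 5.** *Assume (A1) and (A2).*

*(a) If $\Omega$ is geodesic with nonpositive or with nonnegative curvature, then $e_N=O(N^{-\min(\beta,4)})$. Geodesic interpolation of equally spaced snapshots attains this rate.*

*(b) If $\Omega$ is a compact subset of a smooth, complete, connected Riemannian manifold, with the geodesic distance, and (A3) holds, then $e_N=O(N^{-\beta})$.*

Part (a) does not require geodesics to be unique. Part (b) shows that on a manifold, expected squared distances can certify smoothness of every order. The exponent four in (a) cannot be raised, and (A3) cannot be omitted from (b).

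**Theorem 6.** *Let $\varepsilon>0$. In each of the following cases there is a process satisfying (A1), with $R$ the Fourier transform of a compactly supported positive measure, such that $r_N\ge N^{-4-\varepsilon}$ for all large $N$.*

*(a) $\Omega=\mathcal W_p$ with $p\ge2$. The paths can be taken to be 1-Lipschitz.*

*(b) $\Omega$ contains an isometric copy of a circle with its arc length metric. The paths can be taken to be Lipschitz with a constant $G$ such that $EG^4<\infty$.*

Such an $R$ is nonnegative definite and analytic, so it satisfies (A2) for every $\beta$. Hence four is exactly the best exponent that smoothness of the metric auto-covariance can guarantee for time-varying multivariate distributions. The same holds on spheres under the Hölder assumption of Dubey and Müller.

## 5. Discussion

When $d^2$ is of negative type, the eigenvalues of the metric auto-covariance operator bound the reconstruction error as they do in classical FPCA. In any other compact space they still bound it, but in the worst case only with exponentially many objects. The absence of negative eigenvalues does not protect against this. All of these statements concern population quantities, so a larger sample does not help either. In such spaces a reported fraction of variance explained should be accompanied by a direct assessment of reconstruction error, or by assumptions such as those of Theorem 5.

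Our lower bounds are worst-case statements and do not say that a given data set behaves badly. Theorem 3 concerns covariances defined by a fixed kernel. It does not classify rules that depend on the marginal laws or on whole trajectories, or nonlinear functionals such as distance covariance.

Two quantitative questions remain open. When the tolerance $\delta$ is fixed as $K$ grows, Theorem 1 gives an exponential upper bound, while Theorem 2(b) excludes only polynomials whose degree does not depend on $\delta$. We also do not know whether the exponent four in Theorem 5(a) is optimal for tree space.

# Supplement

## S1. Proofs

We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$, where the constant does not depend on the running indices.

### Proof of Proposition 1

Put $h(t)=f(X(t))-Ef(X(t))$, regarded as a square integrable $\mathcal H$-valued random variable. Then $C$ is the Gram kernel of $h$. By Fredholm's formula,
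$$\sigma_r=\frac1{r!}\int\det[C(t_i,t_j)]_{i,j\le r}\,dt_1\cdots dt_r$$
is the $r$th elementary symmetric function of the eigenvalues.

If $\sigma_r>0$, draw $(t_1,\dots,t_r)$ with density proportional to this determinant. The squared distance of $h(t)$ from the span of the $h(t_i)$ is a ratio of Gram determinants. Its integral over $t$ therefore has mean $(r+1)\sigma_{r+1}/\sigma_r$. Every set of $r+1$ indices contains at least $r+1-K$ indices above $K$, so
$$(r+1-K)\sigma_{r+1}\le\tau_K\sigma_r .$$
For $r=2K$ the mean is thus at most $2\tau_K$. If $\sigma_{2K}=0$, take $r$ equal to the rank, and the mean is zero.

Hence, for some times $t_i$ and weights $w_i(t)$, the function $L(t)=Ef(X(t))+\sum_iw_i(t)h(t_i)$ satisfies $E\int\|f(X(t))-L(t)\|^2dt\le2\tau_K$. It depends on $X$ only through the snapshots. Choose $\Psi$ measurably so that $f(\Psi)$ is a nearest point to $L(t)$ in the compact set $f(\Omega)$. Then $d^2(X(t),\Psi)\le4A\|f(X(t))-L(t)\|^2$. ∎

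### Proof of Theorem 1

We first check that $C(t,t)=\sum_j\lambda_j\phi_j^2(t)$ for almost every $t$. Let $I_i(t)$ be the dyadic interval of length $2^{-i}$ containing $t$, and let $\Pi_i$ denote averaging over these intervals. The average of $C$ over $I_i(t)^2$ is $\sum_j\lambda_j(\Pi_i\phi_j)^2(t)$. As $\Lambda<\infty$, this converges in $L^1$ to $\sum_j\lambda_j\phi_j^2(t)$. On the other hand,
$$|C(s,s')-C(t,t)|\le2D\,E\{d(X(s),X(t))+d(X(s'),X(t))\}.$$
The average of the right side over $I_i(t)^2$ tends to zero in $L^1$. To see this, apply Lebesgue's differentiation theorem pathwise to $d(X(\cdot),\omega)$ for a countable dense set of $\omega$, and then use dominated convergence. This proves the claim.

By the definition of metric covariance,
$$Ed^2(X(s),X(t))=C(s,s)+C(t,t)-2C(s,t)+\tfrac12E(F_t-F_s)(X(s))+\tfrac12E(F_s-F_t)(X(t)).$$
Therefore, for almost all $(s,t)$ that lie in one set of the partition defining $J(\delta)$,
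$$Ed^2(X(s),X(t))\le\sum_j\lambda_j\{\phi_j(s)-\phi_j(t)\}^2+\delta. \tag{7}$$

Let $h(t)=(|\lambda_j|^{1/2}\phi_j(t))_{j\le K}$. The set where $|h|>D(\Lambda/\delta)^{1/2}$ has measure at most $\delta/D^2$, so it contributes at most $\delta$ to (2). The ball of that radius in $\mathbb R^K$ can be split into at most $(1+4D\sqrt\Lambda/\delta)^K$ Borel sets of diameter at most $\sqrt\delta$. Intersect their preimages under $h$ with the partition. This gives at most $N$ sets $B$. For each $B$ of positive measure, (7) yields
$$\frac1{|B|}\int_B\int_BEd^2(X(s),X(t))\,dt\,ds\le2\delta|B|+2\sum_{j>K}\max(\lambda_j,0)\int_B\phi_j^2 .$$
Choose $s=t_B$ for which the inner integral is at most its average, and reconstruct $X$ on $B$ by $X(t_B)$. Summing over $B$ completes the proof. ∎

### Proof of Theorem 2

We use three lemmas. The first is a standard counting bound.

**Lemma 1.** *Let $\pi$ be a law on a finite set $S$ that is not a point mass. There is $c=c(\pi)>0$ with the following property. Suppose that $[0,1]$ contains $M$ disjoint intervals $[s_i,s_i+\ell)$ on which $X(s_i+\theta)=g_\theta(Y_i)$. Here the $Y_i$ are i.i.d. with law $\pi$, and the maps $g_\theta:S\to\Omega$ are nonrandom. Put $\delta(\theta)=\min_{y\ne y'}d(g_\theta(y),g_\theta(y'))$. If $Z$ takes at most $e^{cM}$ values, then (2) is at least $cM\int_0^\ell\delta^2(\theta)\,d\theta$.*

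*Proof.* Let $\eta=1-\max_y\pi(y)>0$. Fix $\theta$, and let $\hat Y_i\in S$ minimize the distance from $g_\theta(\hat Y_i)$ to $\Psi(Z,s_i+\theta)$. If $\hat Y_i\ne Y_i$, the squared error at time $s_i+\theta$ is at least $\delta^2(\theta)/4$.

By Hoeffding's inequality, a fixed sequence differs from $(Y_i)$ in at most $\eta M/2$ places with probability at most $\exp(-\eta^2M/2)$. Suppose that $Z$ takes at most $\exp(\eta^2M/4)$ values. By a union bound, $(\hat Y_i)$ then has more than $\eta M/2$ errors with probability at least $1-\exp(-\eta^2/4)$. Integrate over $\theta$. ∎

For $u\in\{\pm1\}^k$ and $I\subset[k]=\{1,\dots,k\}$, write $u_I=\prod_{i\in I}u_i$.

**Lemma 2.** *If $\rho_\kappa$ is not of negative type, there are $k\ge2$ and random objects $W(u)$, $u\in\{\pm1\}^k$, with a common finitely supported law $\pi$ that is not a point mass, such that*
$$\mathrm{Cov}_\kappa(W(u),W(u'))=\sum_{I\subset[k]}w_Iu_Iu'_I,\qquad w_{[k]}<0,\qquad w_I\ge0\ \text{ for }I\ne[k]. \tag{8}$$
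*For metric covariance under (4), one can take $k=2$.*

*Proof.* Extend $\kappa$ and $\rho_\kappa$ bilinearly to signed measures. By assumption there is a signed measure $\nu$ of total mass zero on a finite set $S$ such that
$$b_0=-\kappa(\nu,\nu)=\tfrac12\rho_\kappa(\nu,\nu)>0.$$
Let $\pi$ be uniform on $S$, and rescale $\nu$ so that $\pi\pm\nu$ are probability measures. Let $v=\mathrm{Cov}_\kappa(U,U)\ge0$ for $U\sim\pi$. Choose $k\ge2$ with $(v+b_0)2^{-k}<b_0$.

Draw a fair sign $\epsilon$. Given $\epsilon$, let the $W(u)$ be independent with laws $\pi+\epsilon u_{[k]}\nu$. Each $W(u)$ then has law $\pi$. The covariance is $v$ if $u=u'$, and it is $-b_0u_{[k]}u'_{[k]}$ otherwise. In both cases it equals
$$(v+b_0)1\{u=u'\}-b_0u_{[k]}u'_{[k]} .$$
Since $1\{u=u'\}=2^{-k}\sum_Iu_Iu'_I$, this has the form (8).

Under (4), let $g$ map the corners of the square $\{\pm1\}^2$, in cyclic order, to $x_1,\dots,x_4$. Put $W(u)=g(\epsilon_1u_1,\epsilon_2u_2)$ with independent fair signs $\epsilon_1,\epsilon_2$. The covariance depends only on $(u_1u_1',u_2u_2')$. It therefore has an expansion as in (8), with $w_\emptyset=0$ and
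$$w_I=-\frac1{32}\sum_{u,u'}u_Iu'_I\,d^2(g(u),g(u')),\qquad I\ne\emptyset .$$
Thus $16w_{\{1,2\}}$ is the sum of the squared sides minus the sum of the squared diagonals, which is negative. Each of $16w_{\{1\}}$ and $16w_{\{2\}}$ is the sum of the squared diagonals, plus two squared sides, minus the other two. Both are positive by (4). ∎

**Lemma 3.** *Let $k$ and $\pi$ be as in Lemma 2. There is $a_0>0$ such that the following holds for all integers $n\ge2$ and $m\ge1$. Split $[0,1]$ into $M=2^{mn}$ equal cells. There is a process $X^{n,m}$, constant on cells and with marginal $\pi$ at every time, such that:*

*(i) its auto-covariance is nonnegative definite of rank at most $\{1+n(2^m-1)\}^{k-1}$;*

*(ii) conditionally on an event of probability at least $n^{-a_0}$, its values on the cells are i.i.d. with law $\pi$.*

*Proof.* Identify the cells with the group $(\{\pm1\}^m)^n$. A character $\chi$ of this group is a product of $n$ characters of $\{\pm1\}^m$. Its *degree* is the number of nontrivial factors. Write $[\chi]$ for the kernel $\chi(s)\chi(t)$.

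Every process in this proof has marginal $\pi$ at every time. The centering term in its auto-covariance is therefore always $\kappa(\pi,\pi)$. Consequently the auto-covariance of a mixture of such processes is the corresponding mixture of their auto-covariances.

*Step 1.* Let $\chi$ have degree $l\ge k$. Divide its nontrivial factors into $k$ groups, each of size at least $\lfloor l/k\rfloor\ge l/(2k)$. Let $\eta_1,\dots,\eta_k$ be the products over the groups, so that $\chi=\eta_1\cdots\eta_k$. Define
$$X_\chi(t)=W(\eta_1(t),\dots,\eta_k(t)).$$
Put $w=-w_{[k]}>0$ and $\eta_I=\prod_{i\in I}\eta_i$. By (8), the auto-covariance of $X_\chi$ is
$$-w[\chi]+\sum_{I\ne[k]}w_I[\eta_I]. \tag{9}$$
Each $\eta_I$ in this sum omits a group. It therefore has degree at most $\vartheta l$, where $\vartheta=1-1/(2k)$.

*Step 2.* We build a mixture with unnormalized weights. Begin with weight one on the process whose cell values are i.i.d. With $v=\mathrm{Cov}_\kappa(U,U)$ for $U\sim\pi$, its auto-covariance is $\sum_\chi p_0(\chi)[\chi]$, where $p_0(\chi)=v/M$.

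In round $j=0,1,\dots$, add $X_\chi$ with weight $p_j(\chi)/w$ for every $\chi$ of degree at least $k$. By (9), this cancels all terms $p_j(\chi)[\chi]$ of degree at least $k$. It leaves the terms of lower degree in place. It also creates new terms, which we collect as $\sum_\chi p_{j+1}(\chi)[\chi]$.

The coefficients $p_{j+1}(\chi)$ are nonnegative and vanish above degree $\vartheta^{j+1}n$. With $B=\max(1,\sum_{I\ne[k]}w_I/w)$, they satisfy
$$\sum_\chi p_{j+1}(\chi)\le B\sum_\chi p_j(\chi).$$

*Step 3.* For $L=\lceil2k\log n\rceil$ we have $\vartheta^Ln\le1<k$. After $L$ rounds, the weighted sum of the auto-covariances is thus a nonnegative combination of kernels $[\chi]$ of degree at most $k-1$. Each such $\chi$ is a product of $k-1$ characters of degree at most one, and there are $1+n(2^m-1)$ of the latter. This gives (i).

The total weight is at most $1+(v/w)LB^L$. For a suitable $a_0$, this is at most $n^{a_0}$ for all $n\ge2$. Normalizing the weights gives (ii). ∎

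We can now prove the theorem. Let $S$ be the support of $\pi$. Any $N$ snapshots of $X^{n,m}$ take at most $|S|^N$ values. Applying Lemma 1 conditionally on the event in (ii), we obtain $c_0>0$ such that
$$r_N(X^{n,m})\ge c_0n^{-a_0}\qquad\text{for }N\le c_02^{mn}. \tag{10}$$

For (a), take $m=1$ and $n=\lfloor K^{1/(k-1)}\rfloor-1$. The rank is at most $(n+1)^{k-1}\le K$, and (10) gives the claim with $a=a_0+1$ and $b=1/k$. When $k=2$ we have $n=K-1$, which gives (c).

For (b), fix $n\ge2$ with $n>p(k-1)$. For large $K$, let $m$ be the largest integer with $(n2^m)^{k-1}\le K$. Then the rank is at most $K$ and $2^{mn}\ge K^{n/(k-1)}(2n)^{-n}$. Hence (10) applies to all $N\le K^p$ once $K$ is large, with $\delta_p=c_0n^{-a_0}$. ∎

### Proof of Corollary 1

Part (a) follows from Proposition 1. For (b), apply Theorem 1 with $J=1$ and $\delta=K^{-\alpha}$, taking $K$ to be the integer part of a small multiple of $\log N/\log\log N$.

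For (c), let $n_i=2^i$ for $i\ge1$. Partition $[0,1]$ into intervals $I_i$ with lengths proportional to $n_i^{-(k-1)\alpha}$. On each $I_i$ place a copy of $X^{n_i,1}$ with rescaled time, independently for different $i$. The auto-covariance is block diagonal and nonnegative definite. The first $i$ blocks have total rank $O(n_i^{k-1})$, and the remaining blocks have total trace $O(n_i^{-(k-1)\alpha})$. Hence $\tau_K=O(K^{-\alpha})$.

Given $N$, take the least $i$ with $N\le c_02^{n_i}$, so that $n_i\lesssim\log N$. The whole process takes values in $S$. Lemma 1, applied on $I_i$ as for (10), gives $r_N\gtrsim n_i^{-a_0-(k-1)\alpha}$. This proves (c) with $a=a_0+k$. ∎

### Proof of Theorem 3

Proposition 1 shows that (a) implies (b), and (b) implies (c) with $N(K)=2K$.

Assume (c). If $\rho_\kappa$ were not of negative type, Theorem 2(a) would give, for large $K$, a process with $\tau_K=0$ and $r_{N(K)}>0$. Hence (1) holds with $\rho_\kappa(x,y)=\|f(x)-f(y)\|^2$.

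Now fix $x\ne y$, and let $X$ take i.i.d. uniform values in $\{x,y\}$ on $M$ equal cells. Its auto-covariance is nonnegative definite of finite rank, with trace $\rho_\kappa(x,y)/4$. For large $M$, Lemma 1 gives $r_{N(1)}\ge c\,d^2(x,y)$ with an absolute constant $c$. Therefore $c\,d^2(x,y)\le A''\rho_\kappa(x,y)/4$, which is (a). ∎

### Proof of Corollary 2

The first assertion is Theorem 3 with $\rho_\kappa=d^2$.

For the second, suppose that $\Omega$ is geodesic and $d^2$ is not of negative type. Fix a large $K$, and let $X$ be the process of Theorem 2(a), with cell values $X_1,\dots,X_M\in S$. Define $X_*$ on $[1,M]$ by $X_*(i)=X_i$, joining consecutive values along fixed geodesics. Then $X=X_*\circ\theta_0$ for a step function $\theta_0$. Let $\theta_\varepsilon:[0,1]\to[1,M]$ be Lipschitz and equal to $\theta_0$ outside a set of measure $\varepsilon$. The process $X_\varepsilon=X_*\circ\theta_\varepsilon$ has Lipschitz paths.

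The auto-covariance $C_*$ of $X_*$ is Lipschitz, so
$$C_*(x,y)=C_*(1,y)+\int_1^M1\{z\le x\}\,\partial_1C_*(z,y)\,dz=\langle g_1(x),g_2(y)\rangle$$
for bounded maps $g_1,g_2$ into $\mathbb R\oplus L^2([1,M])$. An operator with a kernel of the form $\langle h_1(s),h_2(t)\rangle$ has trace norm at most $\|h_1\|_{L^2}\|h_2\|_{L^2}$. The auto-covariance operators of $X_\varepsilon$ and $X$ therefore differ by $O(\sqrt\varepsilon)$ in trace norm. As the latter has rank at most $K$, we get $\tau_K(X_\varepsilon)=O(\sqrt\varepsilon)$.

Each snapshot of $X_\varepsilon$ takes at most $|S|^2$ values. With $N'=\lceil2\log_2|S|\rceil N(K)$, which is at most $\exp(K^b)$ for large $K$, it follows that
$$r_{N(K)}(X_\varepsilon)\ge q_{N'}(X)-D^2\varepsilon\ge K^{-a}-D^2\varepsilon .$$
The inequality $r_{N(K)}\le A''\tau_K$ thus fails for small $\varepsilon$. ∎

### Proof of Corollary 3

By considering two-point laws, one sees that (5) is equivalent to $\rho_\kappa\le2A_0d^2$. Together with Theorem 3(a), this says that $f$ is bi-Lipschitz. Conversely, a bi-Lipschitz map $f$ defines a suitable kernel $\langle f(x),f(y)\rangle$.

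By Theorem 1 of Andoni, Naor and Neiman (2018), the square root of every finite metric embeds with distortion arbitrarily close to one into the 2-Wasserstein space over $\mathbb R^3$. The embedding uses finitely supported measures, so it can be rescaled into $\mathcal W_p$ for $p\ge3$. Square roots of the path metrics of bounded degree expanders do not embed into Hilbert space with bounded distortion. Hence neither does $\mathcal W_p$. ∎

### Proof of Theorem 4

Partition $[0,1)$ into consecutive intervals $I_n$, $n\ge2$, with lengths proportional to $n^{-2}$. Let $Y$ consist of independent copies of $X^{n,1}$ with time rescaled to $I_n$. The cells in $I_n$ have length $\ell_n=|I_n|2^{-n}$. Let $\zeta(t)$ be the $\gamma$th power of the distance from $t$ to the nearer endpoint of its cell. Set $X(t)=\zeta(t)Y(t)$ and $X(1)=o$.

By (3), $d(X(s),X(t))\le D|\zeta(s)-\zeta(t)|$ if $s$ and $t$ share a cell, and $d(X(s),X(t))\le D\{\zeta(s)+\zeta(t)\}$ otherwise. Both bounds are at most $2D|s-t|^\gamma$.

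Again by (3), $C_X(s,t)=\zeta(s)\zeta(t)C_Y(s,t)$. This kernel is block diagonal and nonnegative definite. Its $n$th block has rank at most $(n+1)^{k-1}$ and trace $O(2^{-2\gamma n})$. Thus $\tau_K\lesssim2^{-2\gamma n}$ whenever $K\ge(n+1)^k$, which gives the first bound for any $b<1/k$.

Each snapshot takes at most $|S|$ values. Given $N$, choose the least $n\ge2$ with $N\le c_02^n$. Apply Lemma 1 on $I_n$, conditionally on the event in Lemma 3(ii). On the middle half of a cell the separation is at least a constant multiple of $\ell_n^\gamma$. Therefore
$$r_N\gtrsim n^{-a_0}|I_n|\,\ell_n^{2\gamma}\gtrsim N^{-2\gamma}(\log N)^{-a_0-2-4\gamma}.\qquad∎$$

### Proof of Theorem 5

**(a)** Use the grid of mesh $h=1/(N-1)$. Let $t=t_0+\theta h$, where $t_0$ is a grid point and $0\le\theta\le1$. Put
$$x=X(t),\qquad x_0=X(t_0),\qquad x_1=X(t_0+h),\qquad z=X(t_0-h).$$
Let $y$ be the point with parameter $\theta$ on a measurably chosen geodesic from $x_0$ to $x_1$.

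Define $\langle p,p'\rangle=\frac12\{d^2(x_0,p)+d^2(x_0,p')-d^2(p,p')\}$. Extend this bilinearly to formal linear combinations of points, and let $Q$ be the associated quadratic form. Then $Q(p-p')=d^2(p,p')$, and the right side of (6) with $p$ in place of $z$ equals $Q(p-\theta x_1)$.

In nonpositive curvature, (6) gives $d^2(x,y)\le Q(x-\theta x_1)$.

In nonnegative curvature, every finitely supported random object satisfies $Ed^2(U,U')\le2Ed^2(U,x_0)$ (Lang and Schroeder, 1997; Sturm, 1999). This says that $Q\ge0$ on combinations with nonnegative coefficients. By the parallelogram identity,
$$d^2(x,y)\le Q(x-y)+Q(2\theta z+x+y)=2Q(\theta z+x)+2Q(\theta z+y).$$
We have $Q(y)=\theta^2Q(x_1)$, and the reverse of (6) gives $\langle z,y\rangle\le\theta\langle z,x_1\rangle$. Hence $Q(\theta z+y)\le\theta^2Q(z+x_1)$.

It remains to bound the means of $Q(x-\theta x_1)$, $Q(\theta z+x)$ and $Q(z+x_1)$. Adding a multiple of $x_0$ to a combination does not change $Q$. Each of the three can therefore be written as $\sum_i\alpha_iX(s_i)$, with bounded coefficients satisfying $\sum_i\alpha_i=\sum_i\alpha_is_i=0$. The mean of $Q$ is then $\sum_{i,j}\alpha_i\alpha_jR(s_i-s_j)$. This double sum vanishes for the functions $1$ and $u^2$. By (A2) it is $O(h^{\min(\beta,4)})$, uniformly in $t$.

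**(b)** Embed the manifold smoothly as a closed submanifold of a Euclidean space, and write $Y(t)$ for the image of $X(t)$. On $\Omega$, the metric $d$ is comparable to the Euclidean distance. Fix $k\ge2$ with $2k>\deg P$ and $2k\gamma\ge\beta$. Put $Y_i=Y(ih)$, let $\Delta$ denote the forward difference in $i$, and define
$$b_l=\|\Delta^lY_0\|_{2k/l},\qquad1\le l\le k,$$
where $\|\cdot\|_q$ is the $L^q$ norm of a random vector. We show that $b_k^2=O(h^\beta)$.

*Step 1.* Let $\Pi$ be a smooth retraction of a tubular neighborhood onto the manifold. Extend $d^2$ by
$$\tilde d^2(y,y')=d^2(\Pi y,\Pi y')+|(y-\Pi y)-(y'-\Pi y')|^2 .$$
This function is smooth near the diagonal. For $y\in\Omega$, the quadratic term of $\tilde d^2(y+z,y+z')$ is $H_y(z-z')$, where the quadratic forms $H_y$ are uniformly positive definite.

For $0\le i\le k$ let $\alpha_i=(-1)^{k-i}\binom ki$ and $z_i=Y_i-Y_0$. Put $\varrho=\max_i|z_i|$ and
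$$T_m=\sum_i\alpha_iz_i^{\otimes m},\qquad\Gamma=-\frac12\sum_{i,j}\alpha_i\alpha_jd^2(X(ih),X(jh)).$$
Then $T_0=0$ and $T_1=\Delta^kY_0$.

Expand $\tilde d^2$ about $(Y_0,Y_0)$ to order $2k-1$. The term of bidegree $(m,m')$ contributes to $\Gamma$ a bounded bilinear form in $T_m$ and $T_{m'}$. The term of bidegree $(1,1)$ contributes $H_{Y_0}(T_1)$. By Young's inequality there are constants $c_1,c_2>0$ such that
$$c_1|T_1|^2\le\Gamma+c_2\sum_{m=2}^{2k-1}|T_m|^2+c_2\varrho^{2k} \tag{11}$$
whenever $\varrho$ is below a fixed threshold. All terms are bounded, so (11) holds for every $\varrho$ after enlarging $c_2$.

Since $2k>\deg P$, assumption (A2) gives $E\Gamma=\sum_{i,j}\alpha_i\alpha_jR((i-j)h)=O(h^\beta)$. Stationarity gives $\|\varrho\|_{2k}\le kb_1$.

*Step 2.* We need a discrete form of the Gagliardo–Nirenberg inequality (Nirenberg, 1959). For $2\le l\le k-1$, put $V_i=\Delta^{l-1}Y_i$, $q=2k/l$ and $g(z)=|z|^{q-2}z$. By stationarity,
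$$E|\Delta V_0|^q=-E\langle V_1,g(\Delta V_1)-g(\Delta V_0)\rangle\lesssim E\big\{|V_1|\,|\Delta^2V_0|\,(|\Delta V_0|+|\Delta V_1|)^{q-2}\big\}.$$
Hölder's inequality gives $b_l^2\lesssim b_{l-1}b_{l+1}$. Thus $c^{l^2}b_l$ is log-convex in $l$ for a suitable constant $c$, and
$$b_l\lesssim b_1^{(k-l)/(k-1)}\,b_k^{(l-1)/(k-1)},\qquad1\le l\le k. \tag{12}$$

*Step 3.* For $m\ge k$ we have $\|T_m\|_2\lesssim\|\varrho^k\|_2\lesssim b_1^k$.

Let $2\le m<k$. Insert Newton's formula $z_i=\sum_{l=1}^k\binom il\Delta^lY_0$ into $T_m$. The coefficients $\alpha_i$ annihilate polynomials in $i$ of degree below $k$. Hence $T_m$ is a linear combination of tensors $\Delta^{l_1}Y_0\otimes\cdots\otimes\Delta^{l_m}Y_0$ with $\sum_jl_j\ge k$.

For each such tensor choose $1\le l_j'\le l_j$ with $\sum_jl_j'=k$. By stationarity, taking one more difference at most doubles an $L^q$ norm. Hölder's inequality and (12) therefore bound the $L^2$ norm of the tensor by a multiple of
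$$\prod_jb_{l_j'}\lesssim b_k^{\,\upsilon}(b_1^k)^{1-\upsilon},\qquad\upsilon=\frac{k-m}{k-1}<1 .$$
So for every $\varepsilon>0$ we have $\|T_m\|_2^2\le\varepsilon b_k^2+c_\varepsilon b_1^{2k}$. Take expectations in (11) and choose $\varepsilon$ small. By (A3),
$$b_k^2\lesssim h^\beta+b_1^{2k}\lesssim h^\beta .$$

*Step 4.* Let $\mu$ be the sum of the spectral measures of the coordinates of $Y$. We have shown that $\int|e^{ih\xi}-1|^{2k}\mu(d\xi)\lesssim h^\beta$ for all small $h$. Averaging this over step sizes in $(0,h)$ gives
$$\int\min(1,|h\xi|)^{2k}\mu(d\xi)\lesssim h^\beta .$$
Take $h=1/(N-1)$, and interpolate $Y(t)$ by the Lagrange polynomial through $k$ consecutive grid points of $[0,1]$ whose span contains $t$. For the function $e^{i\xi t}$, this rule has error $O\{\min(1,|h\xi|)^k\}$. Its mean squared error for $Y$ is therefore $O(h^\beta)$. Replacing the interpolant by a nearest point of $\Omega$ at most doubles the Euclidean error. ∎

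### Proof of Theorem 6

Fix $\beta$ with $4<\beta<\min(6,4+\varepsilon)$. The variogram of a stationary process is
$$V(u)=Ed^2(X(0),X(u))=2\{R(0)-R(u)\}.$$
We say that it has *density* $f$ if $V(u)=\int_0^\infty(1-\cos\xi u)f(\xi)\,d\xi$. A mixture of stationary processes is stationary, and its variogram is the mixture of their variograms. We construct a mixture with four parts, and normalize the weights at the end. Below, $\Theta$ is uniform on $[0,2\pi)$.

*Step 1: a closed curve.* For $0<\alpha\le1/2$, let $g_\alpha$ be the $2\pi$-periodic function equal to $4\alpha^{-2}\sin^2(\alpha u/2)$ on $[-\pi,\pi]$. Let $g_0$ be the periodic function equal to $u^2$ there. We use a $2\pi$-periodic curve $z$ in $\Omega$ with
$$d^2(z(s),z(t))=\ell^2g_\alpha(s-t).$$
Such a curve is $\ell$-Lipschitz.

In case (b), $z$ runs through the circle and $\alpha=0$. In case (a), let $\alpha=\ell=1/n$, and let $z(s)$ be the uniform law on the $n$ points $\exp\{i(s+2\pi j)/n\}$ of a unit circle in a coordinate plane. The formula holds because a rotation moves every atom to a nearest target atom.

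Computing Fourier coefficients gives
$$g_\alpha(u)=4\,\frac{\sin\pi\alpha}{\pi\alpha}\sum_{m\ge1}\frac{(-1)^{m+1}}{m^2-\alpha^2}(1-\cos mu), \tag{13}$$
where the quotient in front is read as one for $\alpha=0$.

*Step 2: random speeds.* Let $w:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$.

- In case (b), include the processes $z(vt+\Theta)$ with weight $w(1/v)v^{-1-\beta}dv$. Under this finite measure the Lipschitz constant $\ell v$ has a finite fourth moment.
- In case (a), include the scaled processes $v^{-1}z(vt+\Theta)$ with the finite weight $w(1/v)v^{1-\beta}dv$. These are 1-Lipschitz.

In both cases the contribution to the variogram is $\ell^2\int g_\alpha(vu)w(1/v)v^{-1-\beta}dv$. By (13) and the substitution $\xi=mv$, it has density
$$f_1(\xi)=4\ell^2\,\frac{\sin\pi\alpha}{\pi\alpha}\,\xi^{-1-\beta}\sum_{m\ge1}(-1)^{m+1}A_m,\qquad A_m=\frac{m^\beta\,w(m/\xi)}{m^2-\alpha^2}.$$

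Six steps of Euler's transformation (Hardy, 1949) give
$$\sum_{m\ge1}(-1)^{m+1}A_m=\sum_{i=0}^5\frac{(-1)^i\Delta^iA_1}{2^{i+1}}+\frac1{64}\sum_{m\ge1}(-1)^{m+1}\Delta^6A_m. \tag{14}$$
The $j$th derivative of $x\mapsto w(x/\xi)$ is $O(x^{-j})$, uniformly in $\xi$. Hence $|\Delta^6A_m|\lesssim m^{\beta-8}$, uniformly in $\xi$ and $\alpha$. By dominated convergence, (14) has a limit $L(\alpha)$ as $\xi\to\infty$, and $L$ is continuous in $\alpha$.

The value $L(0)$ is the right side of (14) for $A_m=m^{\beta-2}$. This expression is analytic in $\beta$ for $\mathrm{Re}\,\beta<7$, and for $\beta<1$ it equals the convergent series $\sum_m(-1)^{m+1}m^{\beta-2}$. Therefore
$$L(0)=(1-2^{\beta-1})\,\zeta(2-\beta),$$
where $\zeta$ is the Riemann zeta function. Since $\zeta>0$ on $(-4,-2)$, we have $L(0)<0$. In case (a), fix $n$ so large that $L(1/n)<0$.

In both cases $f_1$ vanishes on $(0,1]$ and satisfies $|f_1(\xi)|\lesssim\xi^{-1-\beta}$. Moreover, there are $c_1,\xi_0>0$ such that
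$$f_1(\xi)\le-c_1\xi^{-1-\beta}\qquad\text{for }\xi\ge\xi_0. \tag{15}$$

*Step 3: independent fluctuations.* In both cases $\Omega$ contains an isometric copy of an interval $[-r,r]$ with $0<r\le1$. We identify it with that interval. Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $|\psi'|\le1$. For $j\ge1$ define
$$Y_j(t)=r\,2^{-j\beta/2}\sum_{i\in\mathbb Z}\epsilon_i\,\psi\Big(2^jt-i-\frac{\Theta}{2\pi}\Big),$$
with independent fair signs $\epsilon_i$. This process is stationary and 1-Lipschitz. Its variogram has a density equal to a constant times $2^{-j(1+\beta)}|\hat\psi(2^{-j}\xi)|^2$, which is $O\{\min(1,\xi^{-1-\beta})\}$ uniformly in $j$.

Include $Y_j$ with weight $c_2j^{-2}$. Choose $c_2>0$ so small that the combined density $f_2$ satisfies $0\le f_2(\xi)\le c_1\xi^{-1-\beta}$. By (15), $f_1+f_2\le0$ on $[\xi_0,\infty)$.

*Step 4: exact cancellation.* Let $f_3=\max(-f_1-f_2,0)$. It vanishes on $(0,1]$ and is $O(\xi^{-1-\beta})$. For $\xi\ge1$, the 1-Lipschitz process $r\xi^{-1}\cos(\xi t+\Theta)$ has variogram $r^2\xi^{-2}(1-\cos\xi u)$. Include these processes with the finite weight $r^{-2}\xi^2f_3(\xi)\,d\xi$. The total density is now
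$$f=\max(f_1+f_2,0),$$
which is nonnegative and vanishes on $[\xi_0,\infty)$.

Finally, include with weight $T_0$ the process that is constant in time and uniform on $\{-r,r\}$. Normalize by the total weight $T$. The mixture has
$$R(u)=\Big\{R(0)-\frac1{2T}\int f\Big\}+\frac1{2T}\int_0^{\xi_0}\cos(\xi u)f(\xi)\,d\xi .$$
Since $R(0)\ge(T_0/T)^2r^2$, the term in braces is positive for large $T_0$. Then $R$ is the Fourier transform of a positive measure on $[-\xi_0,\xi_0]$.

*Step 5: the lower bound.* Condition on the mixture selecting $Y_j$, and on $\Theta$. The interval $[0,1]$ contains $2^j-1$ complete cells of length $2^{-j}$, which carry independent signs. Any $N$ snapshots then take at most $2^N$ values. Choose $j$ so that $2^j$ is a sufficiently large constant multiple of $N$, up to a factor of two. Lemma 1 gives
$$r_N\gtrsim j^{-2}2^{-j\beta}\gtrsim N^{-\beta}(\log N)^{-2}.$$
As $\beta<4+\varepsilon$, this completes the proof. ∎
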